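# The Cost of Discarding Zeros in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The basic step of sequential compressed sensing takes one batch of noisy linear measurements and discards a fraction of the zero components while retaining every non-zero component. The largest fraction that can be discarded is determined, up to a vanishing term, over all sensing matrices and all decision rules. It depends strongly on signs. For non-negative $k$-sparse signals, $k$ measurements at a signal-to-noise ratio of order $\log k$ discard half of the zeros. Allowing a single negative entry can raise the required number of measurements to order $k\log k$.**

***Index Terms*—Compressed sensing, distilled sensing, screening, sharp thresholds**

## I. Introduction

Most components of a sparse vector are zero, and ruling out many of them seems much easier than locating the few that are not. Suppose that $\mathbf x\in\mathbb R^n$ has at most $k$ non-zero entries, each of magnitude at least $\mu$. We observe $\mathbf y=\mathbf A\mathbf x+\mathbf w$, where $\mathbf A\in\mathbb R^{m\times n}$ may be random and $\mathbf w\sim\mathcal N(0,\sigma^2\mathbf I)$ is independent of $\mathbf A$. The sensing energy is limited by

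$$\mathbb E\|\mathbf A\|_F^2\le M, \tag{1}$$

and we call $\Gamma=\mu^2M/(n\sigma^2)$ the signal-to-noise ratio (SNR).

The sequential procedure of Haupt, Baraniuk, Castro and Nowak [1] repeats one step. A batch of measurements is collected, half of the zeros are discarded for good, and the whole support is retained with probability at least $1-\delta$. Later batches spend their energy only on the survivors. The step uses order $k\log(k/\delta)$ measurements. It is analyzed for non-negative signals, an assumption presented in [1] as a convenience.

We ask what this step must cost. *Given $m$ measurements and energy $M$, what fraction of the components can safely be discarded?* The output is a long list that says little about where the support lies, so the usual counting arguments for support recovery do not answer this question.

We give the answer with its exact constants. For non-negative signals, the factor $\log(k/\delta)$ in the number of measurements is unnecessary. If up to $h\ge1$ entries may be negative and $n$ is large, then discarding a fraction $\theta$ requires measurements able to carry $\theta k\log(h/\delta)$ nats. The logarithm is set by the entries of the minority sign, but it is paid for all $k$ entries.

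## II. Main Result

For $0\le h\le k$, let $\mathcal X(k,h)$ be the set of vectors in $\mathbb R^n$ with at most $k$ non-zero entries, all of magnitude at least $\mu$, of which at most $h$ are negative. The dynamic range is unrestricted. Write $\mathcal S$ for the support of $\mathbf x$. Logarithms are natural.

A *screen* consists of a matrix $\mathbf A$ satisfying (1) and a rule that maps $\mathbf y$ to a discarded set $\mathcal D(\mathbf y)\subseteq\{1,\dots,n\}$. Both may depend on a random seed $\omega$, independent of $\mathbf x$ and $\mathbf w$. It is a *$(\theta,\delta)$-screen* if, for every $\mathbf x\in\mathcal X(k,h)$,

$$\Pr\big(\mathcal D(\mathbf y)\cap\mathcal S\ne\emptyset\big)\le\delta\qquad\text{and}\qquad \mathbb E|\mathcal D(\mathbf y)|\ge\theta n .$$

Let $\theta_{\rm opt}$ be the supremum of the $\theta$ for which a $(\theta,\delta)$-screen with $m$ rows exists. Put

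$$\Lambda=\log\frac k\delta,\qquad L=\log\min\Big\{\frac h\delta,\frac nk\Big\},$$

$$\theta_1=\Big(\frac km+\frac{2\Lambda}{\Gamma}\Big)^{-1},\qquad \theta_2=\frac{m\log(1+\Gamma k/m)}{2kL},$$

with $L=0$ and $\theta_2=\infty$ when $h=0$.

**Theorem 1.** *Consider any sequence of parameters with $k\to\infty$, $n/k\to\infty$, $\delta\to0$ and $\log(1/\delta)=o(k)$. Assume that either $hk\le\delta n$ or $\log(1+\Gamma)=o(\log(n/k))$. Then*

$$\theta_{\rm opt}=\min\{1,\theta_1,\theta_2\}+o(1).$$

Three special cases illustrate the theorem.

1. For non-negative signals, $m=k$ and $\Gamma=2\log(k/\delta)$ give $\theta_{\rm opt}\to1/2$.
2. Let $n\ge k^2$, $\delta=1/k$ and $\Gamma=O(\log k)$. If even one entry may be negative, then $m=o(k\log k)$ forces $\theta_{\rm opt}\to0$. The same holds for arbitrarily slowly vanishing $\delta$ if $h\ge k^{c}$ for a fixed $c>0$. In these cases the order $k\log k$ used in [1] cannot be improved.
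3. If signs are arbitrary and $k\ge\sqrt n$, then $L=\log(n/k)$. Discarding half of the zeros then requires half of the $k\log(n/k)$ nats that describe the entire support.

The screen attaining Theorem 1 uses exhaustive search. A simple alternative has the optimal order of cost when $h=0$, and also when $L$, $\Lambda$ and $\Gamma$ are of the same order.

**Theorem 2.** *Let $u=\lceil\log(2+4h/\delta)\rceil$ and $\Gamma\ge32\log(2k/\delta)+90u$. The screen of Section III-C uses $192ku$ measurements and $O(nu)$ operations. For every $\mathbf x\in\mathcal X(k,h)$, it retains the support with probability at least $1-\delta$ and discards each zero with probability at least $5/6$.*

The penalty for signs comes from having to decide after one batch, as the following consequence shows.

**Corollary 1.** *Let $h=k$ be large, let $\delta=(\log k)^{-1/3}$, and let $\Gamma$ be a sufficiently large constant times $\log k$. Two batches, the second designed after observing the first, can retain the support with probability at least $1-\delta$ and discard each zero with probability at least $3/4$, using $O(k)$ measurements in total.*

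## III. Screening Algorithms

The closest earlier guarantees are those of [1], which builds on distilled sensing [2], and of Malloy and Nowak [3]. The first step of the procedure in [3] is a screen for non-negative signals with $O(k)$ measurements at SNR $O(\Lambda)$. For signed signals, its authors note that it needs order $k^2$ measurements to retain the whole support. Castro [4] showed that an SNR of about $2\log k$ is necessary for adaptive support recovery. In statistics, retaining the whole support is called sure screening [5]. Related one-sided goals have been studied in group testing [6], [7] and one-bit sensing [8], and sharp thresholds for approximate support recovery with Gaussian matrices appear in [9], [10]. We know of no earlier sharp result for screening over all sensing matrices, or lower bound showing the effect of $h$.

Several of our tools have earlier sources. The bound $\theta_2$ combines the capacity argument of [11] with the space bound for approximate membership testers [12]. The link between them is subtraction of known vectors from a linear sketch, as in [13]; see [14] for a related $k\log k$ phenomenon. The term $k/m$ in $\theta_1$ reflects the known loss of a decorrelating receiver with random signatures [15]. To show that no design avoids it, we iterate Welch's inequality [16]. Related extremal questions for frames are surveyed in [17]. Our algorithm hashes before encoding [12], ignores a fraction of the components [18], selects models by their residuals [19], and uses a leave-one-out argument of the kind found in [20].

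From now on we rescale so that $\mu=\sigma=1$. Constraint (1) becomes $\mathbb E\|\mathbf A\|_F^2\le n\Gamma$. The columns of $\mathbf A$ are denoted by $\mathbf a_i$.

### A. Folded Gaussian Measurement Matrices

We measure a random subset $\mathcal J$ of the components and divide it into $N$ classes. All members of a class share one Gaussian column, up to a random positive gain. In the notation of Algorithm 1,

$$\mathbf y=\mathbf G\mathbf z+\mathbf w,\qquad z_j=\sum_{i\in\mathcal J:\ \pi(i)=j}g_ix_i .$$

A small $N$ makes the folded vector $\mathbf z$ cheap to estimate. A large $N$ keeps entries of opposite sign apart. When such entries do meet, the random gains make near cancellation unlikely.

---

**Algorithm 1: Folded Gaussian Screening.**

**Input parameters:** $n,k,m,\Gamma$, sampling rate $\theta\in(0,1)$, slack $\xi\in(0,1]$, threshold $T>0$.

**Internal parameters:**

$$K=\lceil(1+\xi)\theta k\rceil,\qquad \gamma=\frac{\Gamma}{\theta(1+\xi)^2},\qquad \nu=\frac\gamma m,$$

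$$\lambda=\frac{m-1-K}{2(1+\xi)K}\log(1+\nu K),\qquad N=\min\{n,\lfloor Ke^\lambda\rfloor\}.$$

**Stage 1 (Sensing).** Make the following choices independently.

- Put each index in $\mathcal J$ with probability $\theta$.
- If $N=n$, set $\pi(i)=i$. Otherwise draw each $\pi(i)$ uniformly from $\{1,\dots,N\}$.
- Draw each $g_i$ uniformly from $[1,1+\xi]$.
- Draw $\mathbf G\in\mathbb R^{m\times N}$ with i.i.d. $\mathcal N(0,\nu)$ entries and columns $\mathbf G_j$.

Set $\mathbf a_i=g_i\mathbf G_{\pi(i)}$ for $i\in\mathcal J$ and $\mathbf a_i=0$ otherwise. Collect $\mathbf y$.

**Stage 2 (Testing).** For each class $j$:

- Let the rows of $\mathbf Q_j$ be an orthonormal basis of $\mathbf G_j^\perp$, chosen as a function of $\mathbf G_j$.
- Compute $\widehat{\mathbf z}^{(j)}=\operatorname{Fit}(\mathbf Q_j\mathbf G_{-j},\mathbf Q_j\mathbf y)$, where the subscript $-j$ deletes index $j$.
- Compute $t_j=\langle\mathbf G_j,\ \mathbf y-\mathbf G_{-j}\widehat{\mathbf z}^{(j)}\rangle/\|\mathbf G_j\|$.

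**Output:** $\mathcal D=\{i\in\mathcal J:|t_{\pi(i)}|\le T\}$.

---

### B. Fitting and Testing

Given a matrix with $r$ rows and a data vector, $\operatorname{Fit}$ finds a smallest set $U$ of at most $K$ columns whose residual sum of squares is at most $(1+2\kappa)(r-|U|)$. It returns the least squares estimate supported on $U$, or zero if no such set exists. The constant $\kappa=\kappa(\xi)$ is supplied by Lemma 4.

The vector $\mathbf Q_j\mathbf y$ does not involve $z_j$. Thus

$$t_j=\|\mathbf G_j\|z_j+e_j, \tag{2}$$

where $e_j$ is a function of $(\mathbf G,\mathbf w,\mathbf z_{-j})$ only. Given $\mathbf G_j$, the components of $\mathbf G_{-j}$ and $\mathbf w$ along $\mathbf G_j$ are independent of $\mathbf Q_j\mathbf G_{-j}$ and $\mathbf Q_j\mathbf w$. Hence, conditionally on $\mathbf z$, $\mathbf G_j$ and these two projections,

$$e_j\sim\mathcal N(0,v_j),\qquad v_j=1+\nu\|\widehat{\mathbf z}^{(j)}-\mathbf z_{-j}\|^2. \tag{3}$$

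The same measurements can therefore serve for both fitting and testing, with no division of the energy.

### C. A Sparse Alternative

For Theorem 2, stack $4u$ independent matrices with $48k$ rows each. In each matrix, every column has one non-zero entry, placed in a uniformly random row and equal to $\alpha=\sqrt{\Gamma/(4u)}$. These are the matrices of [1] without their random signs. Call a measurement *quiet* if its magnitude is below $\alpha/2$. Discard a component if at least half of its $4u$ measurements are quiet.

## IV. Proof of Main Result

We first bound the performance of an arbitrary screen and then analyze Algorithm 1. The lemmas, Theorem 2 and Corollary 1 are proved in the Appendix.

The bound $\theta_2$ comes from the following observation. Take the measurements of a zero-one vector, subtract $\mathbf a_i$, and run the screen. If $i$ was in the support, we have created a zero, which is often discarded. Otherwise we have created a negative entry, which is almost never discarded. The screen thus becomes a membership test with very few false positives.

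**Lemma 1.** *Let $1\le\ell\le\min\{h,k-1\}$ be an integer with $\delta+k\ell/n\le\theta$. Every $(\theta,\delta)$-screen satisfies*

$$\frac m2\log\Big(1+\frac{\Gamma k}m\Big)\ge(k-\ell)\left[\Big(\theta-\delta-\frac{k\ell}n\Big)\log\frac1{\delta/\ell+k/n}-\log2\right].$$

Suppose $h\ge1$, fix a small $\epsilon>0$, and let $\theta\ge2\epsilon$. Take $\ell=\min\{h,\lfloor\epsilon k\rfloor,\lfloor\epsilon n/k\rfloor\}$. Eventually the lemma applies and $\delta/\ell+k/n\le3e^{-L}/\epsilon$. Since $L\to\infty$, we obtain $\theta_2\ge(1-\epsilon)(\theta-\epsilon)-o(1)$. As $\epsilon$ is arbitrary, $\theta_{\rm opt}\le\theta_2+o(1)$.

The bound $\theta_1$ rests on a geometric inequality that combines Markov's inequality with a dimension count.

**Lemma 2.** *Let $\mathbf b,\mathbf b_1,\dots,\mathbf b_s\in\mathbb R^m$ be i.i.d. conditionally on a random element $\omega$, with $\mathbb E\|\mathbf b\|^2\le\Gamma$. For every $d>0$,*

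$$\Pr\Big(\operatorname{dist}^2\big(\mathbf b,\operatorname{span}(\mathbf b_1,\dots,\mathbf b_s)\big)\ge d\Big)\le\Big(\frac d\Gamma+\frac s{m+1}\Big)^{-1}.$$

A component can be ruled out only if its column is far from the span of the columns that carry large unknown amplitudes. This gives the next lemma, which holds for every $h$.

**Lemma 3.** *For every integer $1\le\ell\le k$ and all $d,t>0$, every $(\theta,\delta)$-screen satisfies*

$$\theta\le\Big(\frac d\Gamma+\frac{k-\ell}{m+1}\Big)^{-1}+\delta+e^{-t^2/2}+\frac\delta\ell\, e^{d/2+t\sqrt d}.$$

Take $\ell=\lceil\epsilon k\rceil$, $d=2(1-\epsilon)\Lambda$ and $t=\Lambda^{1/4}$. The last three terms vanish, and the first is eventually at most $(\theta_1+1/k)/(1-2\epsilon)$. We conclude that $\theta_{\rm opt}\le\min\{1,\theta_1,\theta_2\}+o(1)$.

For the reverse inequality we need to control the variance in (3). Call an entry of $\mathbf z$ *faint* if its magnitude lies in $(0,1)$.

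**Lemma 4.** *For each $\xi\in(0,1]$ there are constants $\kappa,c,C>0$ with the following property. Suppose $K,\lambda\ge C$, $m\ge(1+\xi)K$, $N\le Ke^\lambda$ and*

$$\frac{m-K}2\log(1+\nu K)\ge(1+\xi)K\lambda. \tag{4}$$

*Let $\mathbf G\in\mathbb R^{m\times N}$ have i.i.d. $\mathcal N(0,\nu)$ entries. Fix $\mathbf z$ with at most $K$ non-zero entries, of which at most $\kappa K/\lambda$ are faint. With probability at least $1-e^{-cm}$, the estimate $\widehat{\mathbf z}=\operatorname{Fit}(\mathbf G,\mathbf G\mathbf z+\mathbf w)$ satisfies*

$$1+\nu\|\widehat{\mathbf z}-\mathbf z\|^2\le(1+\xi)\frac m{m-K}.$$

By passing to subsequences, we may assume that $\min\{1,\theta_1,\theta_2\}$ converges. If the limit is zero there is nothing to prove. Otherwise fix any positive $\theta$ below it, and fix $\xi$ so that eventually $(1+\xi)^7\theta\le\min\{1,\theta_1,\theta_2\}$. Run Algorithm 1 with a fixed $T$. Implicit constants below may depend on $\theta,\xi,T$, but not on $\mathbf x$.

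*The parameters.* The energy constraint holds because $\mathbb E\|\mathbf a_i\|^2\le\theta(1+\xi)^2\gamma=\Gamma$. The definitions of $\theta_1$ and $\theta_2$, together with $\gamma K\ge\Gamma k/(1+\xi)$, give for large $k$

$$(1+\xi)\frac{K+1}m+(1+\xi)^4\frac{2\Lambda}\gamma\le1,\qquad \frac{m-1}2\log(1+\nu K)\ge(1+\xi)^2KL. \tag{5}$$

In particular $\gamma\to\infty$ and $m-1-K\ge\xi m/(1+\xi)$. Concavity gives $(m/K)\log(1+\nu K)\ge\log(1+\gamma)$, so $\lambda\to\infty$. Lemma 4 therefore applies with $m-1$ rows. By (5), its variance bound $v=(1+\xi)(m-1)/(m-1-K)$ satisfies

$$v\le(1+\xi)^2/\xi,\qquad \gamma/v\ge2(1+\xi)^3\Lambda. \tag{6}$$

The second inequality in (5) and $\nu K\le\gamma$ give

$$\lambda\ge(1+\xi)L-\tfrac12\log(1+\gamma).$$

If $hk>\delta n$, then $L=\log(n/k)$ and $\log(1+\gamma)=o(L)$, so eventually $N=n$. If $0<hk\le\delta n$ and $N<n$, then $N\sqrt\gamma=\Omega(k(h/\delta)^{1+\xi})$. Including the trivial case $h=0$, we have shown that

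$$N<n\quad\Longrightarrow\quad\frac{hk}{N\sqrt\gamma}=o(\delta). \tag{7}$$

*The folded vector.* By a Chernoff bound, $|\mathcal S\cap\mathcal J|\le K$ except with probability $e^{-\Omega(k)}$. Call a class *mixed* if it contains sampled entries of both signs. Only mixed classes can be faint, and there are none if $N=n$.

If $N<n$, condition on the classes of the positive entries. The number of mixed classes is then dominated by $X\sim\operatorname{Bin}(k,k/N)$, whose mean is $O(ke^{-\lambda})$. The bound $\Pr(X\ge a)\le(e\,\mathbb EX/a)^a$ at $a=\kappa K/\lambda$ is eventually at most $e^{-\kappa K/2}$.

Thus $\mathbf z$, and with it every $\mathbf z_{-j}$, meets the hypotheses of Lemma 4 except with probability $e^{-\Omega(k)}$. For each fixed $i$ and $j=\pi(i)$, Lemma 4 and chi-square concentration now give

$$v_j\le v\quad\text{and}\quad\|\mathbf G_j\|^2\ge\gamma/(1+\xi)\quad\text{except with probability }e^{-\Omega(k)}. \tag{8}$$

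Note that $ke^{-\Omega(k)}=o(\delta)$, because $\Lambda=o(k)$.

*Unmixed classes.* Suppose $i\in\mathcal S\cap\mathcal J$ lies in an unmixed class $j$, so that $|z_j|\ge1$. When the bounds in (8) hold, (2), (3) and (6) show that the conditional probability of $|t_j|\le T$ is eventually at most

$$\exp\left(-\frac{\big(\sqrt{\gamma/(1+\xi)}-T\big)^2}{2v}\right)\le e^{-(1+\xi)\Lambda}.$$

A union bound over $\mathcal S$ shows that such a loss occurs with probability $o(\delta)$.

*Mixed classes.* Suppose $N<n$. There are at most $hk$ pairs $(i,i')$ of entries with opposite signs. Each pair is sampled into a common class $j$ with probability at most $1/N$. On that event, condition on everything except $g_i$. By (2), $t_j$ is an affine function of $g_i$ whose slope has magnitude at least $\|\mathbf G_j\|$. Hence $|t_j|\le T$ has conditional probability at most $2T/(\xi\|\mathbf G_j\|)$. Moreover,

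$$\mathbb E\|\mathbf G_j\|^{-1}\le(\nu(m-2))^{-1/2}=O(\gamma^{-1/2}).$$

By (7), the probability of discarding a mixed class is $o(\delta)$. The support is therefore retained with probability at least $1-\delta$ for large $k$.

*Zero components.* An index $i\notin\mathcal S$ is sampled with probability $\theta$. Its class contains no element of $\mathcal S$ with probability $1-o(1)$. By (3), (8) and Chebyshev's inequality,

$$\mathbb E|\mathcal D|\ge(n-k)\,\theta\,\big(1-v/T^2-o(1)\big).$$

The quantity $v$ is bounded independently of $T$, so taking $T$ large gives $\liminf\theta_{\rm opt}\ge\theta$. Letting $\theta$ increase to the limit of $\min\{1,\theta_1,\theta_2\}$ proves Theorem 1. ∎

## Appendix

In Sections A and C, put $s=k-\ell$. Let $p_1,\dots,p_s,q_1,\dots,q_\ell$ be independent uniform indices in $\{1,\dots,n\}$, independent of $(\omega,\mathbf w)$. Let $\mathbf e_i$ denote the $i$-th standard basis vector.

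### A. Proof of Lemma 1

Set $\mathbf v=\sum_{j\le s}\mathbf a_{p_j}+\mathbf w$ and $Z=(\omega,q_2,\dots,q_\ell,\mathbf v)$. Given $\omega$, the covariance of $\mathbf v$ has trace at most $m+s\|\mathbf A\|_F^2/n$. Independence and symmetry of the $p_j$, the Gaussian maximum entropy bound and Jensen's inequality give

$$s\,I(p_1;Z)\le I(p_1,\dots,p_s;Z)\le\frac m2\log\Big(1+\frac{\Gamma k}m\Big). \tag{9}$$

Let $\mathcal L(Z)$ be the set of indices $i$ for which

$$\mathcal D\Big(\mathbf v-\mathbf a_i-\sum_{j\ge2}\mathbf a_{q_j}\Big)$$

contains $i$ and contains none of $q_2,\dots,q_\ell$.

*Case 1: $i=q_1$.* The screen is being run on $\sum_j\mathbf e_{p_j}-\sum_j\mathbf e_{q_j}$. This vector has integer entries and lies in $\mathcal X(k,h)$. For each $j$, consider the event that $q_j$ is discarded and no $q_{j'}$ with $j'\ne j$ is discarded. These $\ell$ events are disjoint and equally likely. On their union, either the screen loses a support element or some $q_j$ equals some $p_{j'}$. Therefore

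$$\Pr(q_1\in\mathcal L(Z))\le(\delta+k\ell/n)/\ell .$$

*Case 2: $i=p_1$.* The screen is being run on $\sum_{j\ge2}\mathbf e_{p_j}-\sum_{j\ge2}\mathbf e_{q_j}\in\mathcal X(k,h)$. Its output is independent of $p_1$, and so contains $p_1$ with probability at least $\theta$. As in Case 1, it contains one of $q_2,\dots,q_\ell$ with probability at most $\delta+k\ell/n$. Therefore

$$\Pr(p_1\in\mathcal L(Z))\ge\theta-\delta-k\ell/n .$$

The law of $(q_1,Z)$ is the product of the marginals of $(p_1,Z)$. Data processing for relative entropy thus yields

$$I(p_1;Z)\ge\Pr(p_1\in\mathcal L(Z))\log\frac1{\Pr(q_1\in\mathcal L(Z))}-\log2 .$$

Substituting into (9) proves the lemma. ∎

### B. Proof of Lemma 2

Let $W_t=\operatorname{span}(\mathbf b_1,\dots,\mathbf b_t)^\perp$, and let $X_t$ be the squared norm of the projection of $\mathbf b$ onto $W_t$. We may assume $\Pr(X_s\ge d)>0$. Fix $0<\theta<\Pr(X_s\ge d)$. Since $X_t$ is non-increasing, $\Pr(X_t>0)>\theta$ for $t\le s$. Consequently

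$$\mathbb E\dim W_t=m-\sum_{j<t}\Pr(X_j>0)\le m-\theta t. \tag{10}$$

Define $f(x)=x$ on $[0,1]$ and $f(x)=1+\log x$ for $x>1$. This function is increasing and concave, with $1+\log x\le f(x)\le x$ and $xf'(x)=\min\{x,1\}$. Consider the potential

$$\Phi_t=\inf_{a>0}\ \{\mathbb Ef(aX_t)-\theta\log a\}.$$

The derivative of the expression in braces with respect to $\log a$ is $\mathbb E\min\{aX_t,1\}-\theta$. It increases continuously from $-\theta$ to a positive limit. The infimum is therefore attained at some $a$ with $\mathbb E\min\{aX_t,1\}=\theta$.

Fix $t<s$ and this $a$. Let $\mathbf u$ and $\mathbf v$ be the projections of $\mathbf b$ and $\mathbf b_{t+1}$ onto $W_t$. They are i.i.d. given $\mathcal F=\sigma(\omega,\mathbf b_1,\dots,\mathbf b_t)$. Let a bar denote normalization to unit length, with $\bar{\mathbf 0}=\mathbf 0$, and put $F(\mathbf u)=\min\{a\|\mathbf u\|^2,1\}$. Then $X_{t+1}=X_t(1-\langle\bar{\mathbf u},\bar{\mathbf v}\rangle^2)$. Concavity of $f$ and $F\le1$ give

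$$f(aX_t)-f(aX_{t+1})\ge F(\mathbf u)\langle\bar{\mathbf u},\bar{\mathbf v}\rangle^2\ge F(\mathbf u)F(\mathbf v)\langle\bar{\mathbf u},\bar{\mathbf v}\rangle^2 .$$

The conditional expectation of the right side is $\|\mathbf B\|_F^2$, where $\mathbf B=\mathbb E[F(\mathbf u)\bar{\mathbf u}\bar{\mathbf u}^T\mid\mathcal F]$. This matrix has rank at most $\dim W_t$. Two applications of the Cauchy–Schwarz inequality give

$$\theta^2=(\mathbb E\operatorname{tr}\mathbf B)^2\le\mathbb E\dim W_t\cdot\mathbb E\|\mathbf B\|_F^2 .$$

By (10), it follows that $m-\theta t>0$ and $\Phi_t-\Phi_{t+1}\ge\theta^2/(m-\theta t)$.

Choosing $a=\theta/\Gamma$ shows that $\Phi_0\le\theta+\theta\log(\Gamma/\theta)$. Also $\mathbb Ef(aX_s)\ge\theta f(ad)\ge\theta(1+\log(ad))$ for every $a$, so $\Phi_s\ge\theta+\theta\log d$. Summing the decrements,

$$\log\frac\Gamma{\theta d}\ge\sum_{t=0}^{s-1}\frac\theta{m-\theta t}\ge\sum_{t=0}^{s-1}\log\frac{m-\theta t+\theta}{m-\theta t}=\log\frac{m+\theta}{m+\theta-\theta s}.$$

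This rearranges to $\theta d/\Gamma+\theta s/(m+\theta)\le1$. Use $\theta\le1$ and let $\theta$ increase to $\Pr(X_s\ge d)$. ∎

### C. Proof of Lemma 3

Draw $\zeta_1,\dots,\zeta_s$ independently and uniformly from $[1,H]$. Define

$$\mathbf x^0=\sum_{j\le s}\zeta_j\mathbf e_{p_j}+\sum_{j\ge2}\mathbf e_{q_j},\qquad\mathbf x^1=\mathbf x^0+\mathbf e_{q_1}.$$

Both lie in $\mathcal X(k,0)$. Let $\mathbf y^0,\mathbf y^1$ be their measurements. Let $\mathcal E$ be the random set of $\mathbf y$ for which $\mathcal D(\mathbf y)$ contains $q_1$ and none of $q_2,\dots,q_\ell$. The two cases in Section A, now without cancellation, give

$$\Pr(\mathbf y^1\in\mathcal E)\le\delta/\ell,\qquad\Pr(\mathbf y^0\in\mathcal E)\ge\theta-\delta .$$

Write $\mathbf a_{q_1}=\mathbf u+\sum_j\beta_j\mathbf a_{p_j}$, with $\mathbf u$ orthogonal to every $\mathbf a_{p_j}$ and $\boldsymbol\beta$ of minimum norm. Then $\mathbf y^1$ is obtained from $\mathbf y^0+\mathbf u$ by replacing $\boldsymbol\zeta$ with $\boldsymbol\zeta+\boldsymbol\beta$. Given $\omega$ and the indices, the total variation distance between these two amplitude vectors is at most $\min\{1,\|\boldsymbol\beta\|_1/(H-1)\}$. By dominated convergence,

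$$\limsup_{H\to\infty}\Pr(\mathbf y^0+\mathbf u\in\mathcal E)\le\delta/\ell .$$

A Gaussian change of measure in $\mathbf w$ gives

$$\Pr(\mathbf y^0+\mathbf u\in\mathcal E)=\mathbb E\Big[\mathbf 1\{\mathbf y^0\in\mathcal E\}\,e^{\langle\mathbf u,\mathbf w\rangle-\|\mathbf u\|^2/2}\Big].$$

The exponential is at least $e^{-d/2-t\sqrt d}$ unless $\|\mathbf u\|^2\ge d$ or $\langle\mathbf u,\mathbf w\rangle<-t\|\mathbf u\|$. Hence

$$\theta-\delta\le\Pr(\|\mathbf u\|^2\ge d)+e^{-t^2/2}+e^{d/2+t\sqrt d}\,\Pr(\mathbf y^0+\mathbf u\in\mathcal E).$$

Given $\omega$, the columns $\mathbf a_{q_1},\mathbf a_{p_1},\dots,\mathbf a_{p_s}$ are i.i.d., and $\mathbb E\|\mathbf a_{q_1}\|^2\le\Gamma$. Apply Lemma 2 to the first term and let $H\to\infty$. ∎

### D. Proof of Lemma 4

Let $S$ be the support of $\mathbf z$. For $|U|\le K$, let $\widehat{\mathbf z}^U$ be the least squares estimate on $U$, and let $R(U)$ be its residual sum of squares divided by $m-|U|$. Put $\rho_U=1+\nu\|\mathbf z_{S\setminus U}\|^2$. The data equal $\mathbf G_U\mathbf z_U$ plus $\mathcal N(0,\rho_U\mathbf I)$ noise independent of $\mathbf G_U$. The standard distribution theory of Gaussian regression gives

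$$R(U)\sim\rho_U\frac{\chi^2_{m-|U|}}{m-|U|},\qquad\nu\|\widehat{\mathbf z}^U-\mathbf z_U\|^2\sim\rho_U\frac{\chi^2_{|U|}}{\chi^2_{m-|U|+1}},$$

where the last ratio has independent numerator and denominator. Since $m-K\ge\xi m/2$, there is $c_1=c_1(\xi)>0$ such that, for each $U$,

$$R(U)\ge\Big(1-\frac\xi8\Big)\rho_U,\qquad\nu\|\widehat{\mathbf z}^U-\mathbf z_U\|^2\le\rho_U\Big(\frac K{m-K}+\frac\xi3\Big) \tag{11}$$

except with probability $3e^{-c_1m}$.

Set $\eta=\min\{c_1/10,\xi/2\}$ and $\kappa=\xi\eta/8$. Except with probability $e^{-\Omega(m)}$, we have $R(S)\le1+2\kappa$. The selected set then has size at most $|S|$. It suffices to consider sets $U$ with

$$\ell':=|U\setminus S|\le\ell:=|S\setminus U|.$$

*Case 1: $\ell>\eta m/\lambda$.* We show that no such set is selected. Put $V=U\cap S$ and $\Delta=2\ell\lambda/(m-K)\ge2\eta$. At most $\kappa K/\lambda\le\xi\ell/8$ of the omitted entries are faint. Concavity of the logarithm and (4) give

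$$\log\rho_V\ge\Big(1-\frac\xi8\Big)\frac\ell K\log(1+\nu K)\ge\Big(1+\frac{3\xi}4\Big)\Delta .$$

We use the Chernoff bound $\Pr(\chi^2_r\le re^{-t})\le\exp(-r(t-1+e^{-t})/2)$ with $t=\xi\Delta/4$. Since $t\ge\xi\eta/2$, the quantity $t-1+e^{-t}$ is at least a positive constant times $t$. Hence

$$\Pr\big(R(V)\le\rho_Ve^{-\xi\Delta/4}\big)\le e^{-\Omega(\ell\lambda)}.$$

There are at most $(eK/\ell)^\ell\le(e\lambda/\eta)^\ell=e^{o(\ell\lambda)}$ choices of $V$, where $o(\cdot)$ refers to $\lambda\to\infty$.

Next, [21, Lemma 2.2] implies the following. If $Y$ is the squared norm of the projection of a unit vector in $\mathbb R^{r+\ell'}$ onto a uniformly random $r$-dimensional subspace, with $\ell'\ge1$, then

$$\Pr\Big(Y\le\frac{\beta r}{r+\ell'}\Big)\le\beta^{r/2}\Big(1+\frac r{\ell'}\Big)^{\ell'/2}\qquad(0<\beta<1).$$

Given $\mathbf G_S$ and $\mathbf w$, the residual for $U$ is such a projection of the residual for $V$, with $r=m-|U|\ge m-K$. Also $(1+r/\ell')^{\ell'/2}\le(1+m/\ell)^{\ell/2}=e^{o(\ell\lambda)}$. Thus

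$$\Pr\big(R(U)\le e^{-(1+\xi/4)\Delta}R(V)\big)\le e^{-(1+\xi/4)\ell\lambda+o(\ell\lambda)},$$

and this probability is zero if $\ell'=0$. The number of sets $U$ with a given $\ell$ is at most $(eK/\ell)^\ell(eKe^\lambda/\ell)^\ell=e^{\ell\lambda+o(\ell\lambda)}$.

Take union bounds over $V$, $U$ and $\ell\le K$, and recall that $\ell\lambda>\eta m$. Except with probability $e^{-\Omega(m)}$, every set in this case satisfies

$$R(U)\ge e^{\xi\Delta/4}\ge1+\xi\eta/2>1+2\kappa .$$

*Case 2: $\ell\le\eta m/\lambda$.* These sets differ from $S$ in at most $2\eta m/\lambda$ places. For large $\lambda$, their number is at most

$$e^{4\eta m}\sum_{j}\binom Nje^{-2\lambda j}=e^{4\eta m}(1+e^{-2\lambda})^N\le e^{5\eta m}.$$

Hence (11) holds for all of them except with probability $3e^{-c_1m/2}$. The selected set then has $\rho_U\le(1+2\kappa)/(1-\xi/8)\le1+\xi/3$, and

$$1+\nu\|\widehat{\mathbf z}-\mathbf z\|^2=\rho_U+\nu\|\widehat{\mathbf z}^U-\mathbf z_U\|^2\le\Big(1+\frac\xi3\Big)^2\frac m{m-K}\le(1+\xi)\frac m{m-K}.\qquad∎$$

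### E. Proofs of Theorem 2 and Corollary 1

Every column has squared norm $4u\alpha^2=\Gamma$. A noise sample has magnitude at least $\alpha/2$ with probability $q\le e^{-\Gamma/(32u)}\le1/16$.

A measurement containing a support element can be quiet only if its noise is this large or it also contains an entry of the opposite sign. If the element is discarded, one of these two causes occurs in at least $u$ of the $4u$ independent matrices. We use $\Pr(\operatorname{Bin}(4u,p)\ge u)\le(16p)^u$. In each matrix, a negative entry meets a positive one with probability at most $1/48$, and a positive entry meets a negative one with probability at most $h/(48k)$. The probability of losing any support element is thus at most

$$h3^{-u}+k\Big(\frac h{3k}\Big)^u+k(16q)^u\le2h3^{-u}+k16^ue^{-\Gamma/32}\le\delta .$$

For a zero component, each of its measurements fails to be quiet with probability at most $1/48+1/16=1/12$. By Markov's inequality, it is retained with probability at most $1/6$. This proves Theorem 2.

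For Corollary 1, assign the components independently and uniformly to $48k$ groups. In the first batch, measure each group three times with independent $\mathcal N(0,\Gamma/6)$ weights. This uses half of the energy. Mark a group if all three measurements have magnitude at most $3$.

Each zero lies in a marked group with probability at least $0.97$. A group containing a support element is marked with probability $O(\Gamma^{-3/2})$. By Markov's inequality, the marked groups contain at most $k'=\lceil k/\log k\rceil$ support elements, except with probability $O((\log k)^{-1/2})\le\delta/2$.

In the second batch, apply Theorem 2 to the marked components only, with sparsity $k'$, arbitrary signs, confidence parameter $\delta/2$ and SNR $\Gamma/2$. This takes $O(k'\log k)=O(k)$ measurements. Discard exactly the components that this screen discards. The total error probability is at most $\delta$, and each zero is discarded with probability at least $(0.97-\delta/2)\cdot5/6\ge3/4$ for large $k$. ∎
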